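Claude

*Autonomous unpublished manuscript*

UDC 519.85

# Accelerated price adjustment for the resource allocation problem in a computer network without strong concavity

**Abstract.** The allocation of link capacities among users with arbitrary concave utilities is considered. The users only respond to prices, each link observes only its own total load, and no messages are exchanged. The dual problem is nonsmooth, and the dual subgradient method needs of order $\varepsilon^{-2}$ price updates. Two faster deterministic primal-dual methods are proposed. The first works in every network and needs $\varepsilon^{-\alpha-o(1)}$ updates, where $\alpha=(1+\sqrt{17})/4<1.281$. The second needs $\varepsilon^{-1-o(1)}$ updates when the routes are short, and a lower bound shows that this exponent is optimal. Both methods are given in distributed form.

**Keywords:** resource allocation, network utility maximization, decentralized pricing, primal-dual methods, fast gradient method, dithering, lower complexity bounds.

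## 1. Introduction

### 1.1. Motivation

In the model of network flow control [2, 3], each link posts a price and each user buys the rate that is best for it at the total price of its route. The load of a link is then, up to sign and a constant, a partial derivative of the dual function. A link can therefore adjust its price without knowing the utilities or the rest of the network.

Vorontsova, Gasnikov, Dvurechensky, Ivanova and Pasechnyuk [1] studied how fast this can be done. For strongly concave utilities they obtained a decentralized fast gradient method; see also [4, 5]. For merely concave utilities they offered two options. A stochastic subgradient method is decentralized and takes of order $\varepsilon^{-2}$ iterations. The ellipsoid method is much more accurate, but it needs a coordinator and its cost grows with the number of links.

The rate $\varepsilon^{-2}$ also appears when all users respond at every step [6, 7]. It cannot be improved for general nonsmooth convex functions in high dimension [8].

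The known ways to reach $\varepsilon^{-1}$ change the behavior of the users, who must add a smoothing or proximal term to their utilities [9–11]. A network cannot expect this of users who simply maximize their surplus. Randomized smoothing [12, 13] leaves the users unchanged, but it reduces only the number of sequential rounds. The total number of subgradients, each of which requires posting a price vector, remains of order $\varepsilon^{-2}$.

We ask whether the links can beat $\varepsilon^{-2}$ by the choice of prices alone. They can, and on short routes they almost attain the rate available with regularized users. Let $M$ bound the norm of the loads and $R$ the norm of the optimal prices, and put $\kappa=MR/\varepsilon$.

| Method | Routes | Price vectors posted |
|---|---|---|
| Dual subgradient method [6, 7] | arbitrary | $O(\kappa^2)$ |
| Theorem 1 | arbitrary | $\kappa^{\alpha+o(1)}$, $\alpha<1.281$ |
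| Theorem 2 | short | $\kappa^{1+o(1)}$ |
| Lower bound, Theorem 3 | at most two links | $\kappa/64$ |

The bound of Theorem 1 does not depend on the numbers of links and users. Theorem 2 uses a slightly larger load constant, and the size of the network enters its subpolynomial factor. We know of no published price mechanism for arbitrary concave utilities with a size-independent exponent below 2, even with a coordinator.

Several ingredients are classical. Smoothing a discontinuous response by a periodic perturbation is known as dithering [14]. The outer loops are Nesterov's method [15] with inexact information [16], analyzed through accuracy certificates [17, 18]. Solving part of an accelerated step by an inner method follows gradient sliding [19]. The lower bound uses the standard locality argument [20]. The new elements are the look-ahead inequality of Lemma 2, which removes the error left by a finite dither, and the interpolation scheme of Lemma 4, which is valid for all routes at once.

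### 1.2. Contents

Section 2 states the problem and defines decentralized mechanisms. Section 3 presents the look-ahead method for arbitrary routes. Section 4 presents the digit interpolation method for short routes. Section 5 proves the lower bound. The proofs of the key lemmas are collected in the Appendix.

## 2. Problem statement

The network has $m$ links and $n$ users. The routing matrix $C\in\{0,1\}^{m\times n}$ has nonzero columns $C_k$, and $b>0$ is the vector of capacities. User $k$ chooses a rate in $[0,X_k]$. Its utility $u_k$ is concave, nondecreasing, upper semicontinuous and finite on $(0,X_k]$. Linear and logarithmic utilities are included. The problem is

$$U^*=\max\Big\{U(x)=\sum_k u_k(x_k):\ Cx\le b,\ 0\le x\le X\Big\}.$$

Norms without an index are Euclidean. Inequalities and maxima of vectors are taken coordinatewise.

For a route price $t\in\mathbb R$, put $v_k(t)=\max_{0\le x\le X_k}\{u_k(x)-tx\}$ and let $x_k(t)$ be a fixed maximizer. Then $v_k$ is convex, $-x_k(t)\in\partial v_k(t)$, and $x_k$ is nonincreasing. For a price vector $p$, let $x(p)$ have components $x_k(\langle C_k,p\rangle)$, and set

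$$V(p)=\sum_k v_k(\langle C_k,p\rangle),\qquad \varphi(p)=\langle b,p\rangle+V(p).$$

By the Slater condition, $\min_{p\ge0}\varphi(p)=U^*$. We assume that some minimizer satisfies $\|\lambda^*\|\le R$. As in [1], a vector $x\in[0,X]$ is an *$\varepsilon$-solution* if

$$U^*-U(x)\le\varepsilon,\qquad \|(Cx-b)_+\|\le\varepsilon/R .$$

Link $j$ knows a positive bound $Y_j\ge(CX)_j$ on its load, and we put $M=\|Y\|$. If $X_k$ is the rate chosen at zero price, the link can measure $(CX)_j$ directly. In that case $M$ is at most twice the bound on the dual subgradients used in [1].

### 2.1. Decentralized mechanisms

Time is divided into slots. In each slot the links post prices $p\ge0$, the users transmit $x(p)$, and link $j$ observes $(Cx(p))_j$.

A mechanism is *decentralized* if the price of link $j$ depends only on $b_j$, $Y_j$, the slot number, public parameters such as $\varepsilon,M,R$, and the earlier loads of that link. At the end, each user computes its final rate from its own data and history. In our methods, as in [1], this rate is essentially a weighted average of the user's responses.

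### 2.2. Properties of the dual function

For $x\in[0,X]$, define the affine function

$$\mathcal L_x(p)=U(x)-\langle Cx,p\rangle .$$

It is concave in $x$ and satisfies $\mathcal L_x\le V$, with $\mathcal L_{x(p)}(p)=V(p)$. Both $\mathcal L_x$ and $V$ are nonincreasing in $p$. Since all load vectors lie in $[0,Y]$,

$$V(p')\le\mathcal L_{x(p)}(p')+M\|p'-p\|,\qquad V(p)\le V(p+tY)+tM^2\quad(t\ge0).\tag{1}$$

Put $W_k=\langle C_k,Y\rangle>0$. The Cauchy–Schwarz inequality gives $\langle C_k,d\rangle^2\le W_k\sum_jC_{jk}d_j^2/Y_j$. Hence, for every $d\in\mathbb R^m$,

$$\sum_k\frac{X_k\langle C_k,d\rangle^2}{W_k}\le\|d\|^2,\qquad \sum_kX_k|\langle C_k,d\rangle|\le M\|d\|,\qquad \sum_kX_kW_k\le M^2.\tag{2}$$

### 2.3. Regularization of the dual problem

Given $\underline\lambda\ge0$, $c\in\mathbb R^m$ and $\mu>0$, put $Q=\{p:p\ge\underline\lambda\}$ and $h(p)=\frac\mu2\|p-c\|^2$. For $\lambda\in Q$ define

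$$\operatorname{Gap}(\lambda,x)=V(\lambda)+h(\lambda)-\min_{Q}(\mathcal L_x+h).$$

The minimum is attained at $\max\{\underline\lambda,\,c+Cx/\mu\}$.

**Lemma 1.** *Let*

$$\underline\lambda=0,\qquad \mu=\varepsilon/(8R^2),\qquad c=-b/\mu.\tag{3}$$

*If $\operatorname{Gap}(\lambda,x)\le\varepsilon$, then $x$ is an $\varepsilon$-solution.*

**Proof.** Up to a constant, $h(p)=\langle b,p\rangle+\frac\mu2\|p\|^2$. Put $e=\|(Cx-b)_+\|$. Since $\varphi(\lambda)\ge U^*$, the hypothesis gives

$$U^*-U(x)+e^2/(2\mu)\le\varepsilon .$$

Also $U(x)-U^*\le\langle\lambda^*,Cx-b\rangle\le Re$. Thus $e^2\le2\mu\varepsilon+2\mu Re$, and so $e\le2\mu R+\sqrt{2\mu\varepsilon}\le\varepsilon/R$. ∎

## 3. The look-ahead method

A surcharge proportional to $Y$ raises the price of every route. Averaging the responses over about $1/\theta$ such surcharges turns each jump of a demand curve into a staircase with steps of relative height $\theta$. In a fast gradient method, the errors caused by these steps accumulate.

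To cancel them, we replace a share $\theta$ of each response by the response at a point further ahead in the direction of motion. That point depends on the step being computed. Finding it is again a regularized dual problem, with a much lower accuracy requirement, so the method is recursive.

Let $\alpha=(1+\sqrt{17})/4$ and $\gamma=\alpha-1$. Then

$$\alpha(\tfrac12-\gamma)=\gamma .\tag{4}$$

For an accuracy parameter $\rho>1$, put

$$\tau=\frac1{20\rho\ln(e\rho)},\qquad \theta=\begin{cases}\sqrt\tau,&\rho\le100,\\ \tau^\gamma,&\rho>100,\end{cases}\qquad \delta=\frac{4\tau^2}\mu,$$

$$I=\Big\lceil\frac2\theta\ln\frac1\tau\Big\rceil,\qquad N=\Big\lceil\frac2\tau\ln\frac1\tau\Big\rceil .$$

Note that $2\tau\le\theta\le1$. Let $\omega_i$, $|i|\le I$, be weights proportional to $(1+\theta)^{-|i|}$ and summing to one.

**Algorithm 1.** $\mathrm{PROX}(\underline\lambda,c,\mu,\rho)$

1. Set $\lambda:=\max\{\underline\lambda,c\}$ and $x:=x(\lambda)$. If $\rho\le1$, return $(\lambda,x)$.
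2. Repeat $N$ times:
   - (a) $z:=\max\{\underline\lambda,\,c+Cx/\mu\}$ and $y:=(1-\tau)\lambda+\tau z$.
   - (b) $\bar x:=\sum_{|i|\le I}\omega_i\,x\big(y+(I+i)\theta\delta Y\big)$ and $x':=(1-\tau)x+\tau(1-\theta)\bar x$.
   - (c) $(w,x^\circ):=\mathrm{PROX}\Big((1-\theta)\lambda+\theta\underline\lambda,\ \ (1-\theta)\lambda+\theta\big(c+\tfrac{Cx'}\mu\big),\ \ \tfrac{\mu}{\tau\theta^2},\ \ \tfrac\theta{\sqrt\tau}\Big)$.
   - (d) $\lambda:=\lambda+\frac\tau\theta(w-\lambda)$ and $x:=x'+\tau\theta x^\circ$.
3. Return $(\lambda,x)$.

### 3.1. Distributed method

All scalar parameters, and hence the schedule of slots, are fixed in advance. Every operation on price vectors is coordinatewise.

Link $j$ stores the $j$-th coordinates of the price vectors and of $Cx$, $C\bar x$, $Cx'$, $Cx^\circ$. The latter are fixed linear combinations of its observed loads. User $k$ forms the same combinations of its own responses, and its final rate is a convex combination of them. All posted prices are nonnegative.

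### 3.2. Convergence rate estimate

Put $\Lambda=2I\theta$, so that $1\le\Lambda\le4\ln(1/\tau)+2$. Define

$$F(p)=\sum_{|i|\le I}\omega_iV\big(p+(I+i)\theta\delta Y\big).$$

By monotonicity and (1),

$$F\le V\le F+\Lambda\delta M^2.\tag{5}$$

The following inequality is the key to the method. Its error terms do not involve the height of the steps.

**Lemma 2.** *Let $\lambda,y,p^\circ\ge0$, and let $\bar x$ be defined from $y$ as in step 2(b). Put $\lambda^+=(1-\tau)\lambda+\tau p^\circ$ and $w=(1-\theta)\lambda+\theta p^\circ$. Then*

$$F(\lambda^+)\le(1-\tau)F(\lambda)+\tau\big[(1-\theta)\mathcal L_{\bar x}(p^\circ)+V(w)-(1-\theta)V(\lambda)\big]+\frac{\|\lambda^+-y\|^2}\delta+3\tau\Lambda\delta M^2 .$$

The proof is given in the Appendix.

**Theorem 1.** *Let $\kappa=MR/\varepsilon\ge16$. Algorithm 1 with the data (3) and $\rho=\sqrt8\,\kappa$ is a decentralized mechanism that finds an $\varepsilon$-solution in at most*

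$$\kappa^{(1+\sqrt{17})/4}\exp\big(O((\ln\ln\kappa)^2)\big)$$

*slots. The constant is absolute.*

**Proof.** The inner call has accuracy parameter $\rho'=\theta/\sqrt\tau$. If $1<\rho\le100$, then $\rho'=1$. If $\rho>100$, then $1/\tau\le\rho^3$, so $\rho'=\tau^{-(1/2-\gamma)}\le\rho^{2/3}$. The recursion therefore terminates at depth $O(\ln\ln\kappa)$.

*Accuracy.* We prove by induction on the depth that every call returns $\lambda\in Q$ and $x\in[0,X]$ with

$$\operatorname{Gap}(\lambda,x)\le\frac{M^2}{\mu\rho^2}.\tag{6}$$

After step 1, $\lambda$ minimizes $h$ on $Q$. Hence, for $p\in Q$,

$$\mathcal L_x(p)+h(p)\ge V(\lambda)+h(\lambda)-M\|p-\lambda\|+\tfrac\mu2\|p-\lambda\|^2 .$$

The gap is thus at most $M^2/(2\mu)$, which settles the case $\rho\le1$.

Let $\rho>1$. Put $\mathcal M(x)=\min_Q(\mathcal L_x+h)$ and $g=F(\lambda)+h(\lambda)-\mathcal M(x)$. Initially $g\le M^2/(2\mu)$. Consider one iteration, and mark the new values by a plus sign.

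The map $p\mapsto w(p)=(1-\theta)\lambda+\theta p$ takes $Q$ onto the feasible set of the inner call. Write $w=w(p^\circ)$ with $p^\circ\in Q$. Then

$$\lambda^+=(1-\tau)\lambda+\tau p^\circ\in Q,\qquad \lambda^+-y=\tau(p^\circ-z).$$

The function

$$\Psi(p)=(1-\tau)\mathcal L_x(p)+\tau(1-\theta)\mathcal L_{\bar x}(p)+h(p)$$

equals $\frac\mu2\|p-c-Cx'/\mu\|^2$ up to a constant. So the regularizer of the inner call, evaluated at $w(p)$, equals $\Psi(p)/\tau$ up to a constant.

By induction, the inner gap is at most $\tau^2M^2/\mu$. For every $p\in Q$ we obtain

$$\begin{aligned}\tau V(w)+\Psi(p^\circ)-\frac{\tau^3M^2}\mu&\le\tau\mathcal L_{x^\circ}(w(p))+\Psi(p)\\&\le\tau(1-\theta)V(\lambda)+\mathcal L_{x^+}(p)+h(p).\end{aligned}$$

The second line uses $\mathcal L_{x^\circ}(\lambda)\le V(\lambda)$ and the concavity of $\mathcal L$ in $x$. Since $z$ minimizes $\mathcal L_x+h$ on $Q$,

$$\Psi(p^\circ)\ge(1-\tau)\Big(\mathcal M(x)+\frac\mu2\|p^\circ-z\|^2\Big)+\tau(1-\theta)\mathcal L_{\bar x}(p^\circ)+\tau h(p^\circ).$$

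Together these inequalities bound $\mathcal M(x^+)$ from below. Combine that bound with Lemma 2 and with $h(\lambda^+)\le(1-\tau)h(\lambda)+\tau h(p^\circ)$. The bracket in Lemma 2 cancels. The terms with $\|p^\circ-z\|^2$ can be dropped, because $\tau^2/\delta=\mu/4\le(1-\tau)\mu/2$. We get

$$g^+\le(1-\tau)g+\tau(1+12\Lambda)\frac{\tau^2M^2}\mu .$$

Since $(1-\tau)^N\le\tau^2$, inequality (5) shows that on return

$$\operatorname{Gap}(\lambda,x)\le\Big(\frac32+16\Lambda\Big)\frac{\tau^2M^2}\mu\le\frac{18\Lambda\tau^2M^2}\mu .$$

The definition of $\tau$ gives $18\Lambda\le108+144\ln(e\rho)\le400\ln^2(e\rho)$, and (6) follows. At the top level the right side of (6) equals $\varepsilon$, so Lemma 1 applies.

*Number of slots.* Let $T(\rho)$ be the number of slots used by a call. It is bounded by an absolute constant for $\rho\le100$. For $\rho>100$,

$$T(\rho)=1+N\big(2I+1+T(\rho')\big).$$

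Here $N=O(\tau^{-1}\ln\rho)$ and $I=O(\tau^{-\gamma}\ln\rho)$, while $(\rho')^\alpha=\tau^{-\gamma}$ by (4). Consequently

$$\frac{T(\rho)}{\rho^\alpha}\le O(\ln^4\rho)\Big(1+\frac{T(\rho')}{(\rho')^\alpha}\Big).$$

Applying this at each of the $O(\ln\ln\kappa)$ levels proves the theorem. ∎

Remark. The proof uses only the nonnegativity of $C$. Theorem 1 therefore holds for any nonnegative matrix of resource consumption.

## 4. The digit interpolation method

In this section every route has at most $s$ links, and $\ell_k\le s$ is the length of route $k$. We construct virtual users with smooth demand curves whose loads can be measured almost exactly.

If the link prices lie on a grid, so do the route prices. The difficulty is to interpolate between grid points for all routes simultaneously. We write the link prices in base $q$. The price vector becomes a linear combination of a few integer vectors, and we interpolate in the coefficients of that combination.

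Put

$$M_1=\sqrt{\|Y\|_1\|Y\|_\infty},\qquad D=\max\{16,\ s,\ R\|Y\|_1/\varepsilon\},$$

$$\Lambda_1=\ln D,\qquad \Lambda_2=\ln(s\ln D).$$

We have $M\le M_1$, with equality when all $Y_j$ are equal. The estimate $O(n\sqrt m)$ given for $M$ in [1] also holds for $M_1$.

Take $\mu$ and $c$ from (3). For a sufficiently large absolute constant $c_0$, set

$$B=\big\lceil\sqrt{\Lambda_1/\Lambda_2}\,\big\rceil,\qquad q=\lceil D^{c_0/B}\rceil,\qquad r=\lceil c_0\Lambda_1\rceil,$$

$$\sigma_0=2rs^2,\qquad \sigma=q\sigma_0,\qquad o=9B\sigma,\qquad \eta=\frac{\varepsilon}{88B\sigma\|Y\|_1},\qquad P=\frac{2\|Y\|_\infty}\mu .$$

*Virtual users.* Write $\operatorname{sinc}t=(\sin t)/t$, and let $\lfloor t\rceil$ be the nearest integer to $t$. Let $Z$ be a random variable with density proportional to $\operatorname{sinc}^{2r}(t/\sigma)$. The virtual demand is

$$\tilde x_k(t)=\mathbb E\,x_k\Big(\eta\ell_k\Big(o+\Big\lfloor\frac t{\eta\ell_k}+Z\Big\rceil\Big)\Big).$$

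Put $\tilde v_k(t)=v_k(0)-\int_0^t\tilde x_k$. Define $\tilde x(p)$ and $\tilde V(p)$ in the same way as $x(p)$ and $V(p)$.

*Interpolation weights.* Let

$$\Theta=\{2\pi a/\ell:\ a\in\mathbb Z,\ 1\le\ell\le s\},\qquad \Theta_0=\Theta\cap[0,2\pi).$$

For real $t$ and integer $\nu$, define

$$G(t)=\mathbb P\big(|t-Z|\le\tfrac12\big),\qquad S(t)=\frac{\sin(2t/s^2)}{\pi t}\operatorname{sinc}^{2r}\frac t{\sigma_0},$$

$$\chi_t(\nu)=S(\nu-t)\sum_{\vartheta\in\Theta_0}\cos\vartheta\nu .$$

*Measurement at a point $y\in[0,P]^m$.* Choose digit vectors $\beta_i\in\{0,\dots,q-1\}^m$ such that $y'=\sum_{i=1}^BPq^{-i}\beta_i$ satisfies $\|y-y'\|_\infty\le Pq^{-B}$. Put $t_i=Pq^{-i}/\eta$.

For each integer vector $\nu=(\nu_0,\dots,\nu_B)$ with $|\nu_0|\le5\sigma$ and $|\nu_i-t_i|\le4\sigma_0$ for $i\ge1$, post the prices

$$p(\nu)=\eta\Big((o+\nu_0)\mathbf 1+\sum_{i=1}^B\nu_i\beta_i\Big).$$

The result of the measurement is

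$$\check x(y)=\sum_\nu G(\nu_0)\prod_{i=1}^B\chi_{t_i}(\nu_i)\;x(p(\nu)).\tag{7}$$

Finally, put

$$L=\frac{88B\sqrt r\,M_1^2}\varepsilon,\qquad \tau=\min\Big\{\frac12,\sqrt{\frac\mu{2L}}\Big\},$$

$$\zeta=(B+4)(6\sigma_0)^B16^{-r}+1408B\sqrt r\,D^2q^{-B}.$$

**Algorithm 2.** Digit interpolation method

1. Set $\lambda:=0$, $x:=\check x(0)$ and $z:=(c+Cx/\mu)_+$.
2. Repeat $\lceil\tau^{-1}\ln(64D^2)\rceil$ times:
   - (a) $y:=(1-\tau)\lambda+\tau z$ and $x:=(1-\tau)x+\tau\check x(y)$.
   - (b) $z:=(c+Cx/\mu)_+$ and $\lambda:=(1-\tau)\lambda+\tau z$.
3. Return $\hat x=\min\{X,\ x+\zeta X\}$.

### 4.1. Distributed method

The index set and the weights in (7) do not depend on $y$ and are public. Link $j$ expands its own number $y_j$ into digits, posts the corresponding prices, and applies the weights to its loads. Each user applies the same weights to its responses. Neither the links nor the users need to know the individual route lengths.

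### 4.2. Convergence rate estimate

**Lemma 3.** *The function $\tilde V$ is convex, and its gradient $-C\tilde x$ is $L$-Lipschitz. For $y,p\ge0$,*

$$V(p)\le\tilde V(p)+\frac\varepsilon8,\qquad \tilde V(y)-\langle C\tilde x(y),p-y\rangle\le\mathcal L_{\tilde x(y)}(p)+\frac\varepsilon4 .$$

**Lemma 4.** *For $y\in[0,P]^m$, all prices posted in (7) are nonnegative, and $|\check x_k(y)-\tilde x_k(y)|\le\zeta X_k$ for every user $k$.*

Both lemmas are proved in the Appendix.

**Theorem 2.** *If every route has at most $s$ links, Algorithm 2 is a decentralized mechanism that finds an $\varepsilon$-solution in at most*

$$\Big(1+\frac{M_1R}\varepsilon\Big)\exp\Big(O\big(\sqrt{\ln D\cdot\ln(s\ln D)}\,\big)\Big)$$

*slots. The constant is absolute.*

**Proof.** *Parameters.* Since $1\le\Lambda_2\le2\Lambda_1$, we have $B\le2\Lambda_1$ and $B\Lambda_2\le3\sqrt{\Lambda_1\Lambda_2}\le5\Lambda_1$. It follows that

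$$(6\sigma_0)^B\le D^{10+2\ln(24c_0)},\qquad 16^{-r}\le D^{-2c_0},\qquad q^{-B}\le D^{-c_0}.$$

Moreover,

$$1/\tau\le2+38\sqrt B\,r^{1/4}M_1R/\varepsilon\le40BrD.\tag{8}$$

For a large enough $c_0$, these bounds give $\zeta\le\tau/(256D^2)$. Hence

$$e:=\zeta P\|Y\|_1\le16\zeta D^2\varepsilon\le\tau\varepsilon/16 .$$

*Accuracy.* By Lemma 4 and induction, $Cx\le2Y$ throughout. So $z,\lambda,y$ stay in the box $[0,P]^m$. On this box the affine function

$$A_y(p)=\tilde V(y)-\langle C\check x(y),p-y\rangle$$

differs from the tangent of $\tilde V$ at $y$ by at most $e$.

Let $A$ be the running average of the functions $A_y$, with the same weights as in $x$. Then $z$ minimizes $A+h$ on $Q=\mathbb R^m_+$. Put

$$g=\tilde V(\lambda)+h(\lambda)-\min_Q(A+h).$$

Initially $g\le2M^2/\mu\le16D^2\varepsilon$. In one iteration $\lambda^+-y=\tau(z^+-z)$, so Lemma 3 gives

$$\begin{aligned}\tilde V(\lambda^+)&\le A_y(\lambda^+)+e+\tfrac{L\tau^2}2\|z^+-z\|^2\\&\le(1-\tau)\tilde V(\lambda)+\tau A_y(z^+)+2e+\tfrac\mu4\|z^+-z\|^2 .\end{aligned}$$

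By strong convexity,

$$\min_Q(A^++h)\ge(1-\tau)\Big(\min_Q(A+h)+\frac\mu2\|z^+-z\|^2\Big)+\tau(A_y+h)(z^+).$$

Together with the convexity of $h$, these inequalities yield $g^+\le(1-\tau)g+2e$. At the end, therefore, $g\le\varepsilon/4+2e/\tau$.

Let $\bar x$ be the average of the vectors $\tilde x(y)$ with the same weights. Lemma 4 gives $\bar x\le\hat x\le\bar x+2\zeta X$, and in particular $U(\hat x)\ge U(\bar x)$. By Lemma 3 and concavity, on the box we have

$$A\le\mathcal L_{\bar x}+\varepsilon/4+e\le\mathcal L_{\hat x}+\varepsilon/4+3e .$$

The box contains the minimizer of $\mathcal L_{\hat x}+h$ on $Q$. Thus

$$\operatorname{Gap}(\lambda,\hat x)\le g+\frac\varepsilon8+\frac\varepsilon4+3e\le\varepsilon,$$

and Lemma 1 applies.

*Number of slots.* One measurement takes at most

$$(10\sigma+1)(8\sigma_0+1)^B=\exp\big(O(\Lambda_1/B+B\Lambda_2)\big)=\exp\big(O(\sqrt{\Lambda_1\Lambda_2})\big)$$

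slots. There are $O(\Lambda_1/\tau)$ measurements, and the first inequality in (8) completes the proof. ∎

## 5. Lower complexity bound

The bound below holds for a wider class of mechanisms. The links may know $C$ and $b$, use common randomness, and see the individual rates of their users. Each user may see all the prices on its route.

**Theorem 3.** *Let $\kappa=MR/\varepsilon\ge64$. There are two instances with the same $C,b,Y$, with routes of at most two links, and with $M_1=M$, for which the following holds. Any decentralized mechanism that uses at most $\kappa/64$ slots fails to find an $\varepsilon$-solution, with probability at least $1/2$, on one of them.*

**Proof.** Let $m$ be the largest even integer not exceeding $\kappa/32$, so that $m\ge\kappa/64$. Rescale rates and prices so that $M=2\sqrt m$ and $R=\sqrt m$. Then $\varepsilon=2m/\kappa\le1/16$.

Take users $0,\dots,m$ with $X_k=1$. Link $j$ is used by users $j-1$ and $j$, and has $b_j=1$ and $Y_j=2$. The utilities are linear. Their slopes are $2$ for users $1,\dots,m-1$, $1$ for user $m$, and $1\pm\frac12$ for user $0$.

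In both instances $\lambda^*=\mathbf 1$. It is optimal to serve the even users when the sign is $+$, and the odd users when it is $-$. Let $x_0^*\in\{0,1\}$ be the optimal rate of user $0$, and put $e_j=x_{j-1}+x_j-1$. Then

$$U^*-U(x)=-\sum_je_j+\tfrac12|x_0-x_0^*|,\qquad x_m-x_0=\sum_j(-1)^je_j .$$

For an $\varepsilon$-solution, $\sum_j(e_j)_+\le\sqrt m\,\varepsilon/R=\varepsilon$. Hence

$$\sum_j(-e_j)_++\tfrac12|x_0-x_0^*|\le2\varepsilon,$$

and so $|x_m-x_0^*|\le5\varepsilon<\frac12$. The final rate of user $m$ must therefore reveal the sign.

Fix the random bits. By induction on $t$, the prices of the links $j\ge t$ in the first $t$ slots do not depend on the sign. Indeed, for $t\ge2$ such a link sees only users $j-1$ and $j$. Neither is user $0$, and both respond only to links numbered at least $t-1$. After at most $m$ slots, user $m$ thus has the same history in both instances. ∎

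Note that $D\le\max\{16,s,\sqrt m\,M_1R/\varepsilon\}$. Suppose that $m$ is polynomial and $s\ge2$ is subpolynomial in $M_1R/\varepsilon$; for example, $s=O(\ln m)$. Theorems 2 and 3 then show that the worst-case complexity of decentralized price adjustment in this class is $(M_1R/\varepsilon)^{1+o(1)}$.

## 6. Conclusion

For concave utilities, the exponent 2 of the dual subgradient method is not optimal, even when the links have only their own loads to work with. On short routes the optimal exponent is 1.

For arbitrary routes we have shown only that the exponent lies between $1$ and $(1+\sqrt{17})/4$. The recursion of Section 3 cannot close this gap. Even an inner solver with exponent 1 would give only $5/4$.

The guarantees concern the final allocation rather than the traffic carried during the run. Both methods need a common clock, and the loads are assumed to be measured exactly. The weights in (7) have both signs and would amplify measurement noise. Extensions to noisy loads and to the asynchronous users considered in [1] remain open.

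## APPENDIX

### Auxiliary results

The weights of Section 3 satisfy

$$\omega_i\le\theta,\qquad \omega_i\le\theta\sum_{j<i}\omega_j+\tau\qquad(|i|\le I).\tag{A.1}$$

Indeed, for $i\le0$ we have $\omega_i=\omega_{-I}+\theta\sum_{j<i}\omega_j$. Also $\omega_{-I}\le e^{-\theta I/2}\omega_0\le\tau\omega_0$. Taking $i=0$ gives $(1-\tau)\omega_0\le\theta/2$. For $i>0$, use $\omega_i\le\omega_0$.

**Lemma 5.** *Let $f:\mathbb R\to\mathbb R$ be convex, with all its subgradients in an interval of length $X$. Let $\Delta>0$, and let the points $\xi_i=\xi_0+i\Delta$, $|i|\le I$, lie in $[-H,H]$. Put*

$$\bar f(t)=\sum_i\omega_if(t+\xi_i),\qquad g=\sum_i\omega_ig_i,\quad g_i\in\partial f(a_0+\xi_i).$$

*Then for all real $a,a'$ and all $K\ge2$, with $d=|a'-a_0|$,*

$$\bar f(a')-\bar f(a)\le(1-\theta)g(a'-a)+\frac\theta K\Big[f\big(a+K(a'-a)\big)-f(a)\Big]+X\Big(\frac{\theta d^2}{2\Delta}+\tau d+\frac{2\theta H}K\Big).$$

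**Proof.** The weights are symmetric, so after reflecting the line we may assume $a'\ge a$. Primes on functions denote right derivatives.

For any $t$, the increments $D_i=f'(t+\xi_i)-f'(t+\xi_i-\Delta)$ are nonnegative and sum to at most $X$. They satisfy

$$\bar f'(t)-\bar f'(t-\Delta)=\sum_i\omega_iD_i,\qquad \sum_iD_i\sum_{j<i}\omega_j=f'(t+\xi_I)-\bar f'(t).$$

By (A.1), the difference $\bar f'(t)-\bar f'(t-\Delta)$ therefore has two upper bounds:

$$\theta X\qquad\text{and}\qquad\theta\big(f'(t+H)-\bar f'(t)\big)+\tau X.\tag{A.2}$$

If $t<a_0$, then $\bar f'(t)\le g$. If $t\ge a_0$, put $J=\lfloor(t-a_0)/\Delta\rfloor+1$, so that $\bar f'(t-J\Delta)\le g$. Split $\bar f'(t)-\bar f'(t-J\Delta)$ into $J$ steps. Apply the second bound in (A.2) to the step ending at $t$, and the first bound to the other $J-1$ steps. In both cases,

$$\bar f'(t)-g\le\theta\big(f'(t+H)-\bar f'(t)\big)+E(t),$$

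where $E(t)=X\big(\tau+\theta(t-a_0)/\Delta\big)$ for $t\ge a_0$ and $E(t)=0$ otherwise.

The right side is nonnegative, so the left side may be multiplied by $1-\theta$. Rearranging gives

$$\bar f'(t)-(1-\theta)g-\theta f'\big(a+K(t-a)\big)\le\theta\Big[f'(t+H)-f'\big(a+K(t-a)\big)\Big]+E(t).$$

The bracket is at most $X$, and it is nonpositive once $t-a\ge H/(K-1)$. Integration over $[a,a']$ proves the lemma. ∎

We also use the following form of the Poisson summation formula [21]. Let $f$ be continuous with $f(t)=O(|t|^{-2})$, and let $\hat f(\xi)=\int f(t)e^{\mathrm i\xi t}\,dt$ have compact support. Then

$$\sum_{\nu\in\mathbb Z}f(\nu-t)e^{\mathrm i\xi\nu}=\sum_{k\in\mathbb Z}\hat f(\xi+2\pi k)e^{\mathrm i(\xi+2\pi k)t}.\tag{A.3}$$

Finally, we record some properties of $Z$. For $|t|\le1$ we have $\operatorname{sinc}^{2r}t\ge1-rt^2/3$, so the integral of $\operatorname{sinc}^{2r}$ is at least $1/\sqrt r$. The density of $Z$ is therefore at most $(\sqrt r/\sigma)\min\{1,(\sigma/|t|)^{2r}\}$. Since $r\ge2$,

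$$\mathbb P(|Z|\ge a\sigma)\le a^{1-2r}\quad(a\ge1),\qquad \mathbb E|Z|\le\tfrac32\sigma.\tag{A.4}$$

### Proof of Lemma 2

Put $d=\lambda^+-y$ and $K=\theta/\tau\ge2$. Then $w=\lambda+K(\lambda^+-\lambda)$.

Apply Lemma 5 to $f=v_k$ with

$$X=X_k,\qquad \Delta=\theta\delta W_k,\qquad \xi_i=(I+i)\Delta,\qquad H=\Lambda\delta W_k .$$

Take $a,a',a_0$ to be the prices of route $k$ under $\lambda,\lambda^+,y$, and take $g=-\bar x_k$. Summing over $k$ and using (2), we obtain

$$\begin{aligned}F(\lambda^+)-F(\lambda)\le{}&-(1-\theta)\langle C\bar x,\lambda^+-\lambda\rangle+\tau\big(V(w)-V(\lambda)\big)\\&+\frac{\|d\|^2}{2\delta}+\tau M\|d\|+2\tau\Lambda\delta M^2.\end{aligned}\tag{A.5}$$

We bound $F(\lambda^+)$ in two further ways. First, apply (1) at each posted price vector, and use that $\mathcal L$ is nonincreasing in $p$ and concave in $x$. This gives

$$F(\lambda^+)\le\mathcal L_{\bar x}(\lambda^+)+M\|d\|.$$

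Second, (5) and convexity give

$$F(\lambda^+)\le V(\lambda^+)\le V(\lambda)+\frac\tau\theta\big(V(w)-V(\lambda)\big).$$

Averaging these two bounds with weights $1-\theta$ and $\theta$ yields

$$F(\lambda^+)\le(1-\theta)\mathcal L_{\bar x}(\lambda^+)+\theta V(\lambda)+\tau\big(V(w)-V(\lambda)\big)+M\|d\|.\tag{A.6}$$

Add $(1-\tau)$ times (A.5) to $\tau$ times (A.6). The lemma follows from the identity

$$\tau\mathcal L_{\bar x}(\lambda^+)-(1-\tau)\langle C\bar x,\lambda^+-\lambda\rangle=\tau\mathcal L_{\bar x}(p^\circ)$$

and the inequality $2\tau M\|d\|\le\|d\|^2/(2\delta)+\tau\Lambda\delta M^2$. ∎

### Proof of Lemma 3

The function $\tilde x_k$ averages shifts of a nonincreasing function whose range has length at most $X_k$. The density of $Z$ is at most $\sqrt r/\sigma$. Hence $\tilde x_k$ is nonincreasing and Lipschitz with constant

$$\frac{X_k\sqrt r}{\sigma\eta\ell_k}.\tag{A.7}$$

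Since $\sum_kX_k\langle C_k,d\rangle^2/\ell_k\le\|Y\|_\infty\|d\|^2$, the function $\tilde V$ is convex and its gradient is Lipschitz with constant $\sqrt r\|Y\|_\infty/(\sigma\eta)=L$.

Let $\pi(t)$ be the random route price in the definition of $\tilde x_k(t)$. For all $t$,

$$|\pi(t)-t|\le a_k:=\eta\ell_k\big(o+|Z|+\tfrac12\big).$$

By (A.4), $\sum_kX_k\mathbb Ea_k\le11B\sigma\eta\|Y\|_1=\varepsilon/8$.

Integrating the inequalities $x_k(t+a_k)\le x_k(\pi(t))\le x_k(t-a_k)$ gives

$$|\tilde v_k(t)-v_k(t)|\le X_k\mathbb Ea_k .$$

This proves the first inequality of the lemma. Next, with $\pi=\pi(t)$,

$$u_k(x_k(\pi))-t\,x_k(\pi)=v_k(\pi)+(\pi-t)x_k(\pi)\ge v_k(t)-a_kX_k .$$

Taking expectations and applying Jensen's inequality, we get

$$u_k(\tilde x_k(t))\ge\tilde v_k(t)+t\,\tilde x_k(t)-2X_k\mathbb Ea_k .$$

Summation over $k$ at $t=\langle C_k,y\rangle$ proves the second inequality. ∎

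### Proof of Lemma 4

*Nonnegativity.* We have

$$p(\nu)=y'+\eta\Big((o+\nu_0)\mathbf 1+\sum_i(\nu_i-t_i)\beta_i\Big),$$

and $o\ge5\sigma+4B\sigma_0q$. So every posted price is nonnegative.

*The filters.* The function $\operatorname{sinc}^{2r}(t/\sigma_0)$ is the characteristic function of a distribution supported in $[-s^{-2},s^{-2}]$. Thus $\hat S$ is the convolution of this distribution with the indicator of $[-2s^{-2},2s^{-2}]$. It equals $1$ on $[-s^{-2},s^{-2}]$ and vanishes outside $[-3s^{-2},3s^{-2}]$. In the same way, $\hat G$ vanishes outside $[-1/(qs^2),1/(qs^2)]$.

The set $\Theta_0$ is symmetric modulo $2\pi$, so (A.3) gives

$$\hat\chi_t(\xi):=\sum_\nu\chi_t(\nu)e^{\mathrm i\xi\nu}=\sum_{\vartheta\in\Theta}\hat S(\xi-\vartheta)e^{\mathrm i(\xi-\vartheta)t}.$$

Distinct points of $\Theta$ are at least $2\pi/s^2$ apart. Therefore

$$\hat\chi_t(\vartheta+\xi')=e^{\mathrm i\xi't}\qquad\text{for }\vartheta\in\Theta,\ |\xi'|\le s^{-2}.\tag{A.8}$$

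*An exact identity.* Fix a user and write $\ell=\ell_k$. Put

$$c_i=\langle C_k,\beta_i\rangle\in\{0,\dots,\ell(q-1)\},\qquad a=\sum_it_ic_i=\langle C_k,y'\rangle/\eta .$$

The route price under $p(\nu)$ is $\eta\big(\ell o+\ell\nu_0+\sum_ic_i\nu_i\big)$.

Give every $\nu\in\mathbb Z^{B+1}$ the weight $G(\nu_0)\prod_i\chi_{t_i}(\nu_i)$. These weights are absolutely summable. We claim that their image under the map $\nu\mapsto\ell\nu_0+\sum_ic_i\nu_i$ is exactly the law of $\ell\lfloor a/\ell+Z\rceil$.

Put $\Gamma_t(\xi)=\sum_\nu G(\nu-t)e^{\mathrm i\xi\nu}$. The Fourier transforms of the two measures are

$$\Gamma_0(\ell\xi)\prod_i\hat\chi_{t_i}(c_i\xi)\qquad\text{and}\qquad\Gamma_{a/\ell}(\ell\xi).$$

By (A.3), both vanish unless $\xi=2\pi j/\ell+\xi'$ with $j\in\mathbb Z$ and $|\ell\xi'|\le1/(qs^2)$. In that case $2\pi jc_i/\ell\in\Theta$ and $|c_i\xi'|\le s^{-2}$ for every $i$. By (A.3) and (A.8), both transforms then equal $\hat G(\ell\xi')e^{\mathrm i\xi'a}$. This proves the claim.

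Consequently, the $k$-th component of (7), with the sum extended to all of $\mathbb Z^{B+1}$, equals $\tilde x_k(y')$. The added terms may involve negative prices, but they are used only in the analysis.

*Truncation and rounding.* Since $|\Theta_0|\le s^2$,

$$|\chi_t(\nu)|\le\frac2\pi\min\big\{1,(\sigma_0/|\nu-t|)^{2r}\big\}.$$

Comparison with an integral gives

$$\sum_{|\nu-t|>4\sigma_0}|\chi_t(\nu)|\le3\sigma_016^{-r},\qquad \sum_\nu|\chi_t(\nu)|\le6\sigma_0 .$$

The weights $G(\nu_0)$ are nonnegative and sum to one. By (A.4), those with $|\nu_0|>5\sigma$ sum to at most $4\cdot16^{-r}$. The terms omitted from (7) therefore have total absolute weight at most $(B+4)(6\sigma_0)^B16^{-r}$.

Finally, (A.7) gives

$$|\tilde x_k(y)-\tilde x_k(y')|\le X_k\frac{\sqrt r\,Pq^{-B}}{\sigma\eta}\le1408B\sqrt r\,D^2q^{-B}X_k .$$

The two errors add up to at most $\zeta X_k$. ∎
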